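\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=0.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Bounded-Memory Active Learning:\\ Finite Inference Dimension Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a learner needs to ask only a few questions, does it need to keep only a few examples? For active learning with enriched queries, finite \emph{inference dimension} guarantees error $\eps$ from $O(\log(1/\eps))$ queries. Hopkins, Kane, Lovett and Moshkovitz (2021) asked whether it also guarantees query-efficient learning with a bounded number of stored examples. We show that it does not. We construct a class of VC dimension one and inference dimension at most six on which a learner that stores a constant number $m$ of examples needs $\eps^{-\Omega(1/m)}$ queries. This holds even with unlimited computation, polynomially many unlabeled examples, and $\eps^{-1/3}$ additional bits of memory. Polylogarithmic query complexity then requires $\Omega(\log(1/\eps)/\log\log(1/\eps))$ stored examples, which matches the general upper bound up to the $\log\log$ factor. For reliable learners, which may abstain but never err, we show that the worst-case number is $\Theta(\log(1/\eps))$. Finally, we show that lossless sample compression, the known sufficient condition for bounded memory, is neither implied by finite inference dimension nor necessary.
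\end{abstract}

\section{Introduction}

Labels are often the expensive part of a dataset, and an active learner economizes by choosing what to ask. With label queries alone the savings can be negligible. They become exponential for many classes once the learner may also ask \emph{enriched queries}, such as which of two examples lies closer to the decision boundary. \citet{klmz} identified the parameter behind these savings. A class has \emph{inference dimension} at most $d$ if, among any $d$ examples, the label of one can be deduced from queries on the others. For queries that involve a bounded number of examples, finite inference dimension yields error $\eps$ from $O(\log(1/\eps))$ queries, and it is necessary for such a rate.

The learner of \citet{klmz} keeps every example that it has queried, so its memory grows as $\eps$ decreases. \citet{hklm} studied learners that store only a constant number of examples. They showed that the logarithmic query complexity survives when the class has a \emph{lossless sample compression scheme}, meaning that all inferences from any sample can be drawn from a bounded part of it. This left a gap between a necessary and a sufficient condition. In Section~5.1 of their paper they ask whether finite inference dimension is sufficient, whether lossless compression is necessary, and how the two notions are related. To our knowledge, these questions have remained open.

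There is also a large literature on memory lower bounds for passive learning \citep{shamir,raz,grt}. It measures memory in bits, whereas the learners considered here may hold entire examples of arbitrary length and choose which ones to query. Closer to our setting is the recent lower bound of \citet{inane} for data selection. They start from a long-tailed distribution in the style of \citet{feldman} and couple its rare subpopulations through constraints in which three labels sum to zero. Most labels then have small certificates, yet a selector that does not know which subpopulations are active cannot keep the right ones. Their work concerns a single selection from a labeled sample and involves no queries. We carry their contrast between certificates and selection over to local inference and bounded memory.

To state the problem, consider a learner that reads $N$ unlabeled examples, asks $Q$ queries, and holds at any time at most $m$ examples and $b$ further bits. Call a family of such learners, indexed by the target error $\eps$, \emph{efficient} if $Q$ and $b$ are polylogarithmic in $1/\eps$ and $N$ is polynomial in $1/\eps$. We address two questions: \textbf{(1)} Does finite inference dimension give an efficient learner with $m=O(1)$, and if not, how large must $m$ be? \textbf{(2)} Is lossless compression equivalent to finite inference dimension, or to efficient learning with $m=O(1)$?

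\subsection*{CONTRIBUTIONS}
\begin{itemize}[leftmargin=4mm]
\item \textbf{A trade-off between queries and stored examples.} We give a class with one binary query on pairs and inference dimension at most six, for which every learner with error $\eps$ satisfies
\[
(16mQ)^{2m+4}\,\bigl(b+m\ln(N+Q+1)\bigr)\ \ge\ \frac1\eps
\]
(Theorem~\ref{thm:main}). An efficient learner must therefore store $\Omega(\log(1/\eps)/\log\log(1/\eps))$ examples. This answers the first question in the negative.

\item \textbf{The optimal memory for reliable learning.} For a class of inference dimension at most three, every reliable learner stores at least $\log_2(1/\eps)$ examples, whatever the values of $b$, $Q$ and $N$ (Theorem~\ref{thm:reliable}). The learner of \citet{klmz} is thus optimal up to a constant factor.

\item \textbf{Two separations for lossless compression.} Finite inference dimension does not imply lossless compression, and neither does efficient learning with $m=O(1)$ (Proposition~\ref{prop:lcs}). Both parts of the second question have a negative answer.
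\end{itemize}

\section{Memory Limits of Query-Efficient Learning}\label{sec:main}

We first define the queries and the learners. A \emph{query system} $(\X,\Hc,q)$ consists of a countable domain $\X$, a class $\Hc$ of functions $\X\to\{0,1\}$, and a function $q_h:\X^2\to\{0,1\}$ for each $h\in\Hc$. When the target is $h$, a \emph{label query} on $x$ returns $h(x)$ and a \emph{pair query} on $(x,y)$ returns $q_h(x,y)$. We allow $x=y$.

A point $x$ is \emph{inferred} from a finite set $T\subseteq\X$ under $h$ if every $h'\in\Hc$ that agrees with $h$ on all queries within $T$ satisfies $h'(x)=h(x)$. The \emph{inference dimension} is the least $d$ such that, for every $h$ and every $T$ of size $d$, some $x\in T$ is inferred from $T\setminus\{x\}$.

\begin{definition}[Learner]\label{def:learner}
An $(m,b,Q,N)$-learner has $m$ registers, each empty or holding one example, and a work string of $b$ bits. Its state consists of these and of the numbers of reads and queries made so far. In each step it does one of the following:
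\begin{enumerate}[label=(\roman*),nosep]
\item it reads the next example of an i.i.d.\ stream from $D$ into a register, overwriting its content;
\item it asks a query on stored examples;
\item it stops and outputs a classifier.
\end{enumerate}
The action and the output are arbitrary functions of the state and a random seed. The next work string is an arbitrary function of the state, the seed, and the example or answer just received. The learner makes at most $N$ reads and $Q$ queries, where $m,Q,N\ge1$. It \emph{learns to error $\eps$} if, for every distribution $D$ and target $h\in\Hc$, its output $f$ satisfies $D(f\ne h)\le\eps$ with probability at least $1/2$.
\end{definition}

The registers and the work string correspond to the query tape and the work tape of \citet{hklm}. Any further counters or control states can be charged to $b$. We place no restriction on computation or on the form of the output, and the seed is free.

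\begin{theorem}\label{thm:main}
There is a query system of VC dimension one and inference dimension at most six with the following property. For every $\eps\in(0,1)$, every $(m,b,Q,N)$-learner that learns it to error $\eps$ satisfies
\begin{equation}\label{eq:main}
(16mQ)^{2m+4}\,\bigl(b+m\ln(N+Q+1)\bigr)\ \ge\ \frac1\eps .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The theorem has the following consequences.

\textbf{Either resource alone can be small}: By Proposition~\ref{prop:upper} below, $O(\log(1/\eps))$ queries suffice for this system. One register also suffices. The hypotheses in our construction have disjoint positive sets, so the learner can query up to $\lceil1/\eps\rceil$ labels and stop at the first positive one.

\textbf{Both cannot be small together}: If $b+m\ln(N+Q+1)\le\eps^{-1/2}$, then \eqref{eq:main} gives
\[
Q\ \ge\ \frac{\eps^{-1/(4m+8)}}{16m}.
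\]
For constant $m$ the query complexity is therefore polynomial in $1/\eps$, even if the learner has $\eps^{-1/3}$ work bits and reads $\exp(\eps^{-1/3})$ examples.

\textbf{Tightness}: For an efficient learner and small $\eps$, either $m\ge\log(1/\eps)$, or the preceding bound applies and gives $m=\Omega(\log(1/\eps)/\log\log(1/\eps))$. Proposition~\ref{prop:upper} attains $m=O(\log(1/\eps))$ for every system of finite inference dimension.

\begin{remark}[Relation to data selection]
Two ingredients come from \citet{inane}: a hidden active subpopulation, and a count of the bits that a selector conveys through its choice of indices. Both constructions also have zero-sum constraints on triples that create small certificates. The details differ. Inference dimension concerns every small set, so we constrain every triple of subpopulations instead of the vertices of a sparse graph. A learner can find a subpopulation again by waiting for it in the stream, so we build the constraints from scores that are drawn afresh with each example. Finally, the learner selects repeatedly and adaptively, so the count must be applied throughout its run. Our comparison with a world that has no active subpopulation follows the hide-and-seek problem of \citet{shamir}, and the union bound over stored indices goes back to \citet{lw}.
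\end{remark}

\begin{proof}[Proof overview of Theorem~\ref{thm:main}]
Take about $1/\eps$ subpopulations of equal mass, of which one, $z$, is positive. Each example carries its subpopulation and an integer score for every subpopulation. A pair query returns the sign of a linear form in the scores of the two examples, which involves their scores at $z$. The form is chosen so that, for any three examples, its values on the three pairs sum to zero when each is evaluated at the subpopulation of the third example. These three signs cannot all agree. Among six examples there are three whose pair queries do all agree, and this rules out one of their subpopulations.

For the lower bound, let the scores be uniform on $[K]$, and help the learner by revealing the score at $z$ of each example it queries. With $K=16mQ$, the form is unlikely ever to vanish, so these scores answer its pair queries. The $m$ stored examples reduce the candidates for $z$ by a factor of about $K^m$. Once an example is overwritten, its revealed score is useful only together with its scores on the other subpopulations, and the learner retains few bits about those. We show that the knowledge of the learner thus stays close to what its current registers imply, which is too little to find $z$.
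\end{proof}

\section{Reliable Learning and Lossless Compression}\label{sec:reliable}

Learners based on inference satisfy more than Definition~\ref{def:learner} asks. Following \citet{rs}, let the output $f$ take values in $\{0,1,\bot\}$, where $\bot$ means abstention. A learner is \emph{reliable} if, for every $D$ and $h$, almost surely $f(x)\in\{h(x),\bot\}$ for all $x$ in the support of $D$. Abstentions count towards its error $D(f\neq h)$. The next proposition is the boosting argument of \citet{klmz}; see also \citet{hkl}. We prove it for our model in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
For $\eps\le1/2$, every query system of inference dimension $d$ has a reliable learner to error $\eps$ with $m=O(d\log(1/\eps))$, with $b,Q=O(d^2\log(1/\eps))$, and with $N=O(d\eps^{-1}\log^2(1/\eps))$.
\end{proposition}

Can more queries or more work bits reduce the number of registers? For reliable learners they cannot. The proof, in Appendix~\ref{app:reliable}, uses tournaments without small dominating sets \citep{erdos,gs}.

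\begin{theorem}\label{thm:reliable}
There is a query system of inference dimension at most three for which every reliable $(m,b,Q,N)$-learner to error $\eps$ has $m\ge\log_2(1/\eps)$, for all finite $b$, $Q$ and $N$.
\end{theorem}

We now turn to the sufficient condition of \citet{hklm}. A query system has a \emph{lossless compression scheme} of size $k$ if, for every target and every finite $T\subseteq\X$, some $T'\subseteq T$ with $|T'|\le k$ infers every point of $\X$ that $T$ infers. The following separations are elementary and are proved in Appendix~\ref{app:lcs}.

\begin{proposition}\label{prop:lcs}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The system of Theorem~\ref{thm:reliable} has no lossless compression scheme of finite size. Indeed, for some target there are arbitrarily large sets $T$ such that every subset that infers all points of $T$ has size at least $(\frac12-o(1))\log_2|T|$.
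\item Some query system has no lossless compression scheme of finite size, but has an efficient reliable learner with $m=O(1)$ and $Q=O(\log(1/\eps))$. Apart from two counters, this learner uses $O(1)$ work bits.
\end{enumerate}
\end{proposition}

\section{Discussion and Limitations}

We have shown that finite inference dimension is not sufficient for efficient bounded-memory active learning, and that lossless compression is not necessary. At constant inference dimension, the worst-case number of examples that an efficient learner must store is $(\log(1/\eps))^{1-o(1)}$. It is $\Theta(\log(1/\eps))$ if the learner must be reliable.

Several questions remain. Without reliability, our bounds differ by a factor of $\log\log(1/\eps)$. We rule out both proposed characterizations of bounded-memory learning, but we do not supply a replacement. Theorem~\ref{thm:main} gives no restriction on learners that read $\exp(1/\eps)$ unlabeled examples. Lastly, our pair query is designed for the lower bound, so the theorem does not decide the related question of \citet{hklm} about halfspaces with comparison queries.

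\begin{thebibliography}{99}

\bibitem[Erd\H{o}s(1963)]{erdos}
Erd\H{o}s, P. (1963). On a problem in graph theory. \emph{The Mathematical Gazette}, 47:220--223.

\bibitem[Feldman(2020)]{feldman}
Feldman, V. (2020). Does learning require memorization? A short tale about a long tail. In \emph{STOC}.

\bibitem[Garg et~al.(2018)]{grt}
Garg, S., Raz, R., and Tal, A. (2018). Extractor-based time-space lower bounds for learning. In \emph{STOC}.

\bibitem[Graham and Spencer(1971)]{gs}
Graham, R.~L. and Spencer, J.~H. (1971). A constructive solution to a tournament problem. \emph{Canadian Mathematical Bulletin}, 14:45--48.

\bibitem[Hopkins et~al.(2020)]{hkl}
Hopkins, M., Kane, D.~M., and Lovett, S. (2020). The power of comparisons for actively learning linear classifiers. In \emph{NeurIPS}. arXiv:1907.03816.

\bibitem[Hopkins et~al.(2021)]{hklm}
Hopkins, M., Kane, D., Lovett, S., and Moshkovitz, M. (2021). Bounded memory active learning through enriched queries. In \emph{COLT}. arXiv:2102.05047.

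\bibitem[Inane et~al.(2026)]{inane}
Inane, A.~M., Haghifam, M., Dziugaite, G.~K., and Mitliagkas, I. (2026). Towards faithful data selection: Statistical limits and scalable algorithms. arXiv preprint, October 2026.

\bibitem[Kane et~al.(2017)]{klmz}
Kane, D.~M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. In \emph{FOCS}. arXiv:1704.03564.

\bibitem[Littlestone and Warmuth(1986)]{lw}
Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and learnability. Manuscript.

\bibitem[Raz(2016)]{raz}
Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}.

\bibitem[Rivest and Sloan(1988)]{rs}
Rivest, R.~L. and Sloan, R. (1988). Learning complicated concepts reliably and usefully. In \emph{AAAI}.

\bibitem[Shamir(2014)]{shamir}
Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}.

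\end{thebibliography}

\appendix

\section{Notation}

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. For a signed measure $\mu$ on a finite set, $\|\mu\|_1=\sum_\sigma|\mu(\sigma)|$. For a function $W$, the measure $W\mu$ gives mass $W(\sigma)\mu(\sigma)$ to $\sigma$. For a Markov kernel $\Gamma$, the measure $\mu\Gamma$ gives mass $\sum_\sigma\mu(\sigma)\Gamma(\sigma,\sigma')$ to $\sigma'$. Recall that $\|\mu\Gamma\|_1\le\|\mu\|_1$.

\section{Proof of the Memory Lower Bound}\label{app:main}

\subsection{The query system}

An example is a pair $x=(u,s)$, where $u\in\mathbb N$ is its \emph{subpopulation} and $s:\mathbb N\to\mathbb Z$ is a finitely supported function of \emph{scores}. The class is $\Hc=\{h_z:z\in\mathbb N\}$ with $h_z(u,s)=\ind\{u=z\}$. The positive sets are disjoint, so the VC dimension is one. For $x=(u,s)$, $y=(v,s')$ and $z\in\mathbb N$, put
\[
\varphi_z(x,y):=s(z)+s'(z)-s(v)-s'(u).
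\]
Under $h_z$, the pair query returns
\[
q_z(x,y):=\begin{cases}
1,&\text{if }\varphi_z(x,y)>0,\text{ or if }\varphi_z(x,y)=0\text{ and }z>\max\{u,v\},\\
0,&\text{otherwise.}
\end{cases}
\]
Both $\varphi_z$ and $q_z$ are symmetric in $x$ and $y$.

\begin{lemma}[Three-term constraint]\label{lem:triple}
Let $x=(u,s)$, $y=(v,s')$ and $x'=(w,s'')$ have distinct subpopulations. Then $q_w(x,y)$, $q_u(y,x')$ and $q_v(x',x)$ are not all equal.
\end{lemma}

\begin{proof}
The three numbers
\begin{align*}
\varphi_w(x,y)&=s(w)+s'(w)-s(v)-s'(u),\\
\varphi_u(y,x')&=s'(u)+s''(u)-s'(w)-s''(v),\\
\varphi_v(x',x)&=s''(v)+s(v)-s''(u)-s(w)
\end{align*}
sum to zero. If they are not all zero, one is positive and another is negative. If they are all zero, exactly one of the three queries returns $1$, namely the one indexed by $\max\{u,v,w\}$.
\end{proof}

\begin{lemma}[Certificates]\label{lem:dim}
The inference dimension is at most six.
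\end{lemma}

\begin{proof}
Fix a target $h_z$ and six examples. If two share a subpopulation, the label of one determines the label of the other. If one is positive, its label identifies $z$, and every other example is inferred.

Otherwise, the examples are negative and have distinct subpopulations. Color each pair by $q_z$. Every two-coloring of the pairs of a six-element set has a monochromatic triangle. Let $x,y,x'$ form such a triangle, with color $a$ and subpopulations $u,v,w$. By Lemma~\ref{lem:triple}, we may name them so that $q_w(x,y)\ne a=q_z(x,y)$. The query on $(x,y)$ then excludes $h_w$, which is the only hypothesis that labels $x'$ positive. Hence $x'$ is inferred from $\{x,y\}$.
\end{proof}

\subsection{Data distribution and simulated runs}

Fix $\eps\in(0,1)$ and an $(m,b,Q,N)$-learner to error $\eps$. Set
\begin{equation}\label{eq:params}
n:=\lceil1/\eps\rceil-1,\qquad K:=16mQ,\qquad R:=2Q,\qquad
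\Lambda:=5\bigl(b+m\ln(N+Q+1)\bigr),\qquad \eta:=K^m\sqrt{\frac{\Lambda}{2n}}.
\end{equation}
Then $n<1/\eps\le2n$. Since $\Lambda\ge2$, we also have $K^m/n\le\eta$.

Under the distribution $D$, the subpopulation $u$ is uniform on $[n]$, the scores $s(1),\dots,s(n)$ are uniform on $[K]$, and all of these are independent. The remaining scores are zero. The target is $h_z$, where the \emph{active} subpopulation $z$ is uniform on $[n]$. We fix a seed for which the success probability, averaged over $z$, is at least $1/2$. The learner is now deterministic. Two distinct targets disagree on mass $2/n>2\eps$, so
\begin{equation}\label{eq:unique}
\text{every classifier has error at most $\eps$ for at most one $z\in[n]$.}
\end{equation}

We analyze the learner through a \emph{simulated run}, in which each stored example is either \emph{closed} or \emph{open}. An open example carries a \emph{tag} in $[K]$. The rules are as follows.
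\begin{itemize}[nosep]
\item An example is closed when it is read. Overwriting an example also erases its tag.
\item Before a query is answered, each closed example involved is opened and receives a tag. If there are two, they are opened one at a time, in the order of their registers.
\item A label query is answered by $0$. A pair query on $(u,s)$ and $(v,s')$, with tags $\theta$ and $\theta'$, is answered by $\ind\{\theta+\theta'>s(v)+s'(u)\}$.
\item If the learner tries to exceed $N$ reads or $Q$ queries, the run stops at once with the all-zero classifier.
\end{itemize}
There are at most $R$ openings. In \emph{world $z$}, for $z\in[n]$, an example $(u,s)$ receives the tag $s(z)$. In \emph{world $0$}, it receives an independent uniform tag. We write $\Pr_z$, $\Pr_0$ and $\E_0$ accordingly.

A \emph{configuration} consists of the state of the learner, the set of open registers, and their tags. It determines the next move, which is an opening, a read, a query or a stop. Let $\sigma_j$ and $\sigma_j^+$ be the configurations just before and just after the $j$-th opening. If there is no $j$-th opening, both denote the final configuration. In particular, $\sigma_{R+1}$ is always final.

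If the next move from $\sigma$ opens $(u,s)$, define its set of \emph{tying values} by
\[
B(\sigma):=\{s(u)\}\cup\bigl\{s(v)+s'(u)-\theta':\ (v,s')\text{ is open in $\sigma$ with tag }\theta'\bigr\}.
\]
It has at most $m$ elements. Let $\mathrm{Tie}_j$ be the event that a $j$-th opening occurs and its tag lies in $B(\sigma_j)$. Let $\mathrm{Hit}_{j,z}$ be the event that a $j$-th opening occurs and its example has subpopulation $z$. Let $\mathrm{Good}_z$ be the event that the simulated run outputs a classifier of error at most $\eps$ for $h_z$.

\begin{lemma}[Simulation]\label{lem:sim}
We have
\[
\frac12\ \le\ \frac1n\sum_{z=1}^n\Bigl(\Pr_z(\mathrm{Good}_z)+\sum_{j=1}^R\bigl[\Pr_z(\mathrm{Hit}_{j,z})+\Pr_z(\mathrm{Tie}_j)\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
Use the same stream for the real run with target $h_z$ and for the simulated run in world $z$. Suppose that no hit and no tie occurs. Every queried example has been opened, so it is negative, and all simulated label answers are correct.

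Now consider a pair query on $x$ and $y$. When the later of the two was opened, the other was already open, unless both refer to the same register. In either case, the absence of a tie gives $\varphi_z(x,y)\ne0$. The simulated answer $\ind\{\varphi_z(x,y)>0\}$ therefore equals $q_z(x,y)$. Thus the two runs coincide, and a union bound proves the lemma.
\end{proof}

\subsection{Main argument}

For a configuration $\sigma$ and $z\in[n]$, define
\[
W_z(\sigma):=\prod_{\substack{(u,s)\text{ open in }\sigma\\ \text{with tag }\theta}}K\,\ind\{s(z)=\theta\}\ \in[0,K^m],
\]
where the product runs over registers. This is the likelihood ratio between world $z$ and world $0$ contributed by the tags that are still stored. We will show that the tags of overwritten examples contribute almost nothing.

We realize world $0$ by drawing in advance the stream $x_i=(u_i,s_i)$ and independent uniform tags $\theta_i\in[K]$, for $i\in[N]$. Example $i$ receives $\theta_i$ if it is opened. This gives the right law because no stream index is opened twice. For $J\subseteq[N]$, put
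\[
V_z(J):=\prod_{i\in J}K\,\ind\{s_i(z)=\theta_i\}.
\]

\begin{lemma}[Bits lemma]\label{lem:bits}
In the following, $\sigma$ and $J$ may depend arbitrarily on the stream and the tags.
\begin{enumerate}[label=(\roman*)]
\item Let $\sigma$ be a configuration visited in world $0$. Let $J$ be a set of stream indices, none of which is stored in $\sigma$, such that $|J|$ plus the number of open registers of $\sigma$ is at most $m$. For any fixed functions $g_1,\dots,g_n$ from configurations to $[-1,1]$,
\[
\E_0\Bigl[\frac1n\sum_{z=1}^n g_z(\sigma)\,W_z(\sigma)\,\bigl(V_z(J)-1\bigr)\Bigr]\ \le\ \eta .
\]
\item If $|J|\le m$, then $\E_0\bigl[\bigl(\frac1n\sum_zV_z(J)-1\bigr)_+\bigr]\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A \emph{descriptor} specifies the numbers of reads and queries, a work string, a stream index and an open or closed flag for each nonempty register, and a set $J$. We require that it satisfy the two conditions on $J$ in (i). The number of descriptors is at most
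\[
(N+1)(Q+1)\,2^b\,(2N+1)^m(N+1)^m\ \le\ 2^b(N+Q+1)^{3m+2}\ \le\ e^{\Lambda}.
\]
Fix a descriptor $\delta$, with set $J_\delta$. Filling in the examples and tags at its stored indices produces a configuration $\sigma_\delta$, whether or not the run visits it. Let
\[
Y_\delta:=\frac1n\sum_{z=1}^n g_z(\sigma_\delta)\,W_z(\sigma_\delta)\,\bigl(V_z(J_\delta)-1\bigr).
\]
Condition on all tags and on all examples outside $J_\delta$. This fixes $\sigma_\delta$. The $z$-th summand then depends only on $(s_i(z))_{i\in J_\delta}$, so the summands are independent. Each has mean zero and lies in an interval of length at most $W_z(\sigma_\delta)K^{|J_\delta|}\le K^m$. By Hoeffding's lemma, $\E_0 e^{\lambda Y_\delta}\le\exp(\lambda^2K^{2m}/(8n))$ for every $\lambda>0$. Jensen's inequality now gives
\[
\E_0\max_\delta Y_\delta\ \le\ \frac1\lambda\ln\sum_\delta\E_0e^{\lambda Y_\delta}\ \le\ \frac\Lambda\lambda+\frac{\lambda K^{2m}}{8n}.
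\]
The minimum of the right-hand side over $\lambda$ is $\eta$. The random variable in (i) equals $Y_\delta$ for the descriptor of $(\sigma,J)$, so it is at most $\max_\delta Y_\delta$.

(ii) Apply the same computation to $Y_J:=\frac1n\sum_z(V_z(J)-1)$, over the at most $e^\Lambda$ fixed sets $J$ of size at most $m$. Since $Y_\emptyset=0$, the maximum dominates every positive part.
\end{proof}

Let $P_z^j$ and $P_z^{j+}$ be the laws of $\sigma_j$ and $\sigma_j^+$ in world $z$, for $0\le z\le n$. All of them have finite support.

\begin{lemma}[Overwritten examples are forgotten]\label{lem:forget}
For $1\le j\le R+1$,
\[
\Delta_j:=\frac1n\sum_{z=1}^n\bigl\|P_z^j-W_zP_0^j\bigr\|_1\ \le\ (j-1)\eta .
\]
\end{lemma}

\begin{proof}
Before the first opening, all worlds agree and $W_z=1$. Thus $\Delta_1=0$, and it remains to prove $\Delta_{j+1}\le\Delta_j+\eta$.

Let $O_z$ be the kernel from $\sigma_j$ to $\sigma_j^+$ in world $z$; it fixes final configurations. Opening $(u,s)$ with tag $\theta$ has probability $1/K$ in world $0$ and probability $\ind\{\theta=s(z)\}$ in world $z$. It multiplies $W_z$ by $K\ind\{\theta=s(z)\}$. Hence
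\begin{equation}\label{eq:open}
W_z(\sigma)\,O_z(\sigma,\sigma')=O_0(\sigma,\sigma')\,W_z(\sigma'),
\end{equation}
and so $(W_zP_0^j)O_z=W_zP_0^{j+}$.

From $\sigma_j^+$ to $\sigma_{j+1}$, the run uses only its configuration and fresh examples from $D$. This transition is therefore given by a kernel $\Gamma$ that is the same in every world. Since $P_z^{j+1}=P_z^jO_z\Gamma$ and kernels contract $\|\cdot\|_1$,
\begin{equation}\label{eq:step}
\bigl\|P_z^{j+1}-W_zP_0^{j+1}\bigr\|_1\ \le\ \bigl\|P_z^j-W_zP_0^j\bigr\|_1+\|\nu_z\|_1,
\qquad \nu_z:=(W_zP_0^{j+})\Gamma-W_zP_0^{j+1}.
\end{equation}
Let $g_z(\sigma)$ be the sign of $\nu_z(\sigma)$. Then
\[
\|\nu_z\|_1=\E_0\Bigl[g_z(\sigma_{j+1})\bigl(W_z(\sigma_j^+)-W_z(\sigma_{j+1})\bigr)\Bigr].
\]
Let $J$ be the set of stream indices that are open in $\sigma_j^+$ and are no longer stored in $\sigma_{j+1}$. No opening takes place between these configurations. So the open indices of $\sigma_j^+$ are the disjoint union of $J$ and the open indices of $\sigma_{j+1}$, and
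\[
W_z(\sigma_j^+)=W_z(\sigma_{j+1})\,V_z(J).
\]
Lemma~\ref{lem:bits}(i), applied to $\sigma_{j+1}$ and $J$, gives $\frac1n\sum_z\|\nu_z\|_1\le\eta$. Averaging \eqref{eq:step} over $z$ completes the proof.
\end{proof}

It remains to bound the three kinds of events in Lemma~\ref{lem:sim}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dim} bounds the inference dimension. For any sets of configurations $E_1,\dots,E_n$, Lemma~\ref{lem:forget} gives
\begin{equation}\label{eq:transfer}
\frac1n\sum_z\Pr_z(\sigma_j\in E_z)\ \le\ (j-1)\eta+\E_0\Bigl[\frac1n\sum_zW_z(\sigma_j)\ind\{\sigma_j\in E_z\}\Bigr].
\end{equation}
If the sets $E_z$ are disjoint, the last term is at most $K^m/n\le\eta$. The events $\mathrm{Hit}_{j,z}$ are determined by $\sigma_j$ and are disjoint for distinct $z$. The events $\mathrm{Good}_z$ are determined by $\sigma_{R+1}$ and are disjoint by \eqref{eq:unique}. Therefore
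\begin{equation}\label{eq:hit}
\frac1n\sum_z\Pr_z(\mathrm{Hit}_{j,z})\le j\eta,
\qquad
\frac1n\sum_z\Pr_z(\mathrm{Good}_z)\le(R+1)\eta .
\end{equation}

For ties, let $E_z$ be the set of configurations $\sigma$ whose next move opens an example $(u,s)$ with $s(z)\in B(\sigma)$. In world $z$, the event $\mathrm{Tie}_j$ is $\{\sigma_j\in E_z\}$. By \eqref{eq:open},
\[
\E_0\bigl[W_z(\sigma_j)\ind\{\sigma_j\in E_z\}\bigr]=\E_0\bigl[W_z(\sigma_j^+)\,\ind_{\mathrm{Tie}_j}\bigr].
\]
Here $W_z(\sigma_j^+)=V_z(J)$, where $J$ is now the set of open indices of $\sigma_j^+$. By Lemma~\ref{lem:bits}(ii), the average over $z$ of the right-hand side is at most $\Pr_0(\mathrm{Tie}_j)+\eta$. In world $0$ the new tag is uniform given $\sigma_j$, so $\Pr_0(\mathrm{Tie}_j)\le m/K$. Thus \eqref{eq:transfer} yields
\begin{equation}\label{eq:tie}
\frac1n\sum_z\Pr_z(\mathrm{Tie}_j)\ \le\ j\eta+\frac mK .
\end{equation}

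Substituting \eqref{eq:hit} and \eqref{eq:tie} into Lemma~\ref{lem:sim}, we get
\[
\frac12\ \le\ (R+1)\eta+\sum_{j=1}^R2j\eta+\frac{Rm}{K}\ =\ (R+1)^2\eta+\frac18 .
\]
Hence $(R+1)^2\eta\ge3/8$. Using \eqref{eq:params} and $R+1\le3Q$,
\[
\frac1\eps\ \le\ 2n\ \le\ \frac{64}{9}(R+1)^4K^{2m}\Lambda\ \le\ 2880\,Q^4K^{2m}\bigl(b+m\ln(N+Q+1)\bigr).
\]
Since $2880\,Q^4\le K^4$, this proves \eqref{eq:main}.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Draw $2d$ i.i.d.\ points from any distribution, and call an index \emph{exposed} if its point is not inferred from the points at the other indices. Exposed indices carry distinct points. There are fewer than $d$ of them, since among any $d$ distinct points one is inferred from the others. By exchangeability, the first $2d-1$ points infer the last one with probability at least $1/2$.

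The learner runs for $L:=\lceil\log_2(8/\eps)\rceil$ rounds. A point is \emph{covered} if all hypotheses consistent with the answers so far agree on its label. In each round, the learner reads until it has found $2d-1$ uncovered examples. It asks all queries within this batch, and stores the batch and the answers. If a round does not finish within $\lceil16dL/\eps\rceil$ reads, it stops early. The output labels covered points and abstains elsewhere, so the learner is reliable. Its resources are as claimed.

Consider the process without early stopping, and let $p_r$ be the uncovered mass after $r$ rounds; the process ends if this mass reaches zero. The first paragraph, applied to $D$ conditioned on being uncovered, gives $\E p_{r+1}\le\frac12\E p_r$. Thus $\Pr(p_L>\eps)\le1/8$. A round that begins with uncovered mass above $\eps$ takes at most $2d/\eps$ reads in expectation, so it exceeds the limit with probability at most $1/(8L)$. The learner therefore fails with probability at most $1/4$.
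\end{proof}

\section{Proof of the Lower Bound for Reliable Learners}\label{app:reliable}

Let $\X$ be the disjoint union of the fields $\F_p$ over primes $p\equiv3\pmod4$. Within $\F_p$, write $x\to y$ if $y-x$ is a nonzero square. Between different fields, direct every edge from the smaller field to the larger. This is a tournament on $\X$. Within $\F_p$ it is the Paley tournament: every vertex has $(p-1)/2$ out-neighbors, and any two vertices have $(p-3)/4$ common out-neighbors.

The class consists of the indicators $h_z$ of the points $z\in\X$ and the all-zero function $h_\emptyset$. The query on $(x,y)$ depends only on $x$. It returns $\ind\{x\to z\}$ under $h_z$ and $0$ under $h_\emptyset$.

The inference dimension is at most three. Indeed, a positive point identifies the target. Among three negative points, two receive the same answer, say $x$ and $y$ with $x\to y$. If that answer is $0$, the query on $x$ excludes $h_y$, so $y$ is inferred. If it is $1$, the query on $y$ excludes $h_x$, so $x$ is inferred.

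\begin{lemma}[Surviving candidates]\label{lem:paley}
Fix $r\ge0$ and $A\subseteq\F_p$. Let $x_1,\dots,x_r$ be independent and uniform on $\F_p$, and let $Y$ count the $z\in A$ with $z\to x_i$ for every $i$. Then $\E\bigl(Y/p-2^{-r}|A|/p\bigr)^2=O_r(1/p)$, uniformly in $A$.
\end{lemma}

\begin{proof}
The two counts of out-neighbors give $\E Y=|A|\bigl(\frac{p-1}{2p}\bigr)^r\ge2^{-r}|A|(1-r/p)$ and $\E Y^2\le|A|+4^{-r}|A|^2$. Expanding the square bounds the expectation by $(1+2r)/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reliable}]
Suppose that $\gamma:=(2^{-m}-\eps)/2>0$. Let $D$ be uniform on $\F_p$, let the target be $h_\emptyset$, and let $x_1,\dots,x_N$ be the stream. For $I\subseteq[N]$, put
\[
U(I):=\{z\in\F_p:\ z\to x_i\text{ for all }i\in I\}.
\]
If $z\in U([N])$, the targets $h_z$ and $h_\emptyset$ give the same answers on the entire stream, and they disagree at $z$. Reliability thus forces the output to abstain on all of $U([N])$, almost surely.

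Condition on the seed. The output is determined by the stored examples together with a descriptor $\delta$, which here consists of the two counts, the work string and the stream index in each register. The number of descriptors does not depend on $p$. Fix one, with stored indices $I$, and let $f_\delta$ be the associated classifier. If the associated state is not a stopping state, take $f_\delta\equiv\bot$. Then $f_\delta$ and
\[
A:=\{z\in U(I):\ f_\delta(z)\ne\bot\}
\]
are functions of $(x_i)_{i\in I}$. Below, implied constants depend only on $N$ and $\gamma$.

By Lemma~\ref{lem:paley} and Chebyshev's inequality, $|U(I)|\ge(2^{-m}-\gamma)p$ except with probability $O(1/p)$. If this holds and $f_\delta$ abstains on at most $\eps p$ points of $\F_p$, then $|A|\ge\gamma p$. Now condition on $(x_i)_{i\in I}$, and apply the lemma to $A$ and the other $N-|I|$ examples. Whenever $|A|\ge\gamma p$, the set $A$ meets $U([N])$ except with probability $O(1/p)$.

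So $f_\delta$ both has error at most $\eps$ and abstains on $U([N])$ with probability $O(1/p)$. Summing over descriptors and averaging over the seed, the success probability of the learner tends to zero as $p\to\infty$. This is a contradiction, and hence $\eps\ge2^{-m}$.
\end{proof}

\section{Proof of the Separations for Lossless Compression}\label{app:lcs}

\begin{proof}[Proof of Proposition~\ref{prop:lcs}]
(i) Take $T=\F_p$ and the target $h_\emptyset$. \citet{gs} proved that if $p>k^22^{2k-2}$, then for every set $T'$ of $k$ vertices of the Paley tournament there is a vertex $z$ with $z\to x$ for all $x\in T'$. The hypothesis $h_z$ agrees with $h_\emptyset$ on all queries within $T'$, so $T'$ does not infer $z\in T$. A subset of size $k$ that infers all of $T$ must therefore satisfy $k^22^{2k-2}\ge p$, which is the claimed bound.

(ii) Let $\X=\mathbb N\times\{0,1\}$, and for $z\in\mathbb N$ let $h_z$ be the indicator of $(z,0)$. The query again depends only on its first argument. Under $h_z$, it returns $\ind\{z<u\}$ on $(u,0)$ and $\ind\{z=u\}$ on $(u,1)$.

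For the target $h_{k+1}$, the set $T=[k]\times\{1\}$ infers every point of $[k]\times\{0\}$. A subset that omits $(u,1)$ is consistent with $h_u$, so it does not infer $(u,0)$. Since $k$ is arbitrary, there is no lossless compression scheme of finite size.

The inference dimension is at most three. A point $(u,1)$ is negative under every hypothesis, and a positive point identifies the target. Among three negative points of $\mathbb N\times\{0\}$, two lie on the same side of $z$, and the nearer one infers the other.

Run the learner of Proposition~\ref{prop:upper}. The points $(u,1)$ are always covered, so it never queries them. The set of consistent hypotheses is then determined by a positive example, if one has been found, and otherwise by the nearest queried example on each side of $z$. After each round, the learner keeps only these examples and their answers. This changes neither the covered set nor the output. It uses $O(1)$ registers and $O(1)$ work bits, together with one counter for the rounds and one for the reads within a round.
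\end{proof}

\end{document}
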